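# Test Sets and CSPs Checkable with Few Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

How many solutions of a constraint network must a user approve before it is certain that no constraint is missing? We prove a trichotomy for all finite constraint languages, of any arity and over any finite domain. For networks on $n$ variables, the worst-case number is $O(1)$, $\Theta(\log n)$ or $\Omega(\sqrt n)$, and a condition on 5-ary polymorphisms decides between the last two cases. If a small probability of error is allowed, the gap is between $O(1)$ and $\Omega(\sqrt n)$ membership queries. Every language below the gap has linear chain length, and some of these languages are NP-hard. Finally, we construct for every $k\geq 1$ a language that requires $\Theta(n^{1-2^{-k}})$ solutions, so the gap cannot be widened.

## 1 Introduction

A constraint model is often wrong because something was left out of it. Such a model is too permissive: some of its solutions are unacceptable to the user. The user may be unable to name the missing constraint, but can usually tell whether a complete assignment is acceptable. Constraint acquisition systems rely on this ability, and submit assignments to the user until the model is known to be right (Bessiere et al. 2013).

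Bessiere, Carbonnel, and Katsirelos (2020) studied how the cost of this process depends on the constraint language $\Gamma$. They bounded the number of partial membership queries from below by the non-redundancy $\mathrm{NRD}_\Gamma(n)$, and from above by $O(\mathrm{CL}_\Gamma(n)\log n)$, where $\mathrm{CL}_\Gamma$ is the chain length. Their algorithm does two jobs. It uses rejected assignments to discover constraints, and accepted assignments to rule constraints out. Their analysis bounds both jobs by the chain length.

We ask what the second job costs on its own. Call a set of solutions of a network a *test set* if every constraint of the language that the network does not imply is violated by one of them. Once the user has accepted a test set, no constraint is missing. Which languages have small test sets?

Two Boolean examples show the range of possible answers. In a network of equalities, give a random bit to each connected component. Every equality that is not implied fails with probability $1/2$, so $O(\log n)$ solutions form a test set. In the network $x_1\le x_2\le\dots\le x_n$, a solution violates at most one of the constraints $x_{i+1}\le x_i$, so $n-1$ solutions are needed.

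Our main result is a classification of all finite languages (Theorem 10). Say that $\Gamma$ is *sliding* if for all $R\in\Gamma$, $t\notin R$ and $u,v\in R$, some polymorphism $q$ of $\Gamma$ satisfies
$$q(u,t,v,v,v)=q(u,u,u,t,v)\notin R .$$
Sliding languages have test sets of size $O(\log n)$, and a single solution drawn from a suitable distribution exposes any missing constraint with constant probability. Every other language needs $\Omega(\sqrt n)$ membership queries, even if these are adaptive and randomised. The difficult half is the upper bound. The operation $q$ depends on $t,u,v$ and is constrained at only two points, yet we must build from it random operations that work on all inputs of all lengths.

Our second result relates this class to learning: every sliding language has linear chain length (Theorem 12). Hence test sets of size $o(\sqrt n)$ already imply learnability with $O(n\log n)$ partial membership queries.

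Our third result shows that the classification is sharp and is not explained by Mal'tsev polymorphisms or by chain length. Some sliding languages are NP-hard and have no Mal'tsev polymorphism (Example 2). For each $k\ge1$, some language of linear chain length needs test sets of size $\Theta(n^{1-2^{-k}})$ (Theorem 14).

Test sets are the spanning sets of an intersection-closed concept class, so their minimum size is at most the VC-dimension (Helmbold, Sloan, and Warmuth 1990), which here equals the non-redundancy. To our knowledge this was the best general bound. For Mal'tsev languages, the compact representations of Bulatov and Dalmau (2006) also give a linear bound. Non-redundancy has recently been shown to govern sparsification (Brakensiek and Guruswami 2025), to take every rational exponent from 1 upwards (Brakensiek et al. 2025), and to differ from chain length (Brakensiek, Guruswami, and Putterman 2026). It is at least linear for every non-trivial language, so it cannot detect our gap. Test sets are also relatives of the product dimension of graphs (Lovász, Nešetřil, and Pultr 1980) and of generating sets for powers of an algebra, where a cube term yields a logarithmic-versus-linear dichotomy (Kearnes, Kiss, and Szendrei 2014).

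Our upper bound uses minimal sets in the manner of tame congruence theory (Pálfy 1984; Hobby and McKenzie 1988) and the random subproducts of computational group theory (Babai et al. 1995). We prove everything we need from both.

## 2 Preliminaries

**CSP.** A *language* $\Gamma$ is a finite set of relations on a finite domain $D$. It is fixed, and hidden constants may depend on it. A *constraint* on a variable set $X$ is a pair $(R,S)$, where $R\in\Gamma$ has arity $r$ and $S\in X^r$. An assignment $\phi:X\to D$ *satisfies* it if $\phi(S)\in R$, and *violates* it otherwise. An *instance* $I$ consists of a variable set and a set of constraints, and $\mathrm{sol}(I)$ is the set of assignments that satisfy them all. A constraint is *implied* by $I$ if no solution of $I$ violates it.

The *non-redundancy* $\mathrm{NRD}_\Gamma(n)$ is the largest number of constraints in an $n$-variable instance in which no constraint is implied by the others. The *chain length* $\mathrm{CL}_\Gamma(n)$ is the largest length of a strictly increasing sequence of solution sets of instances on a common set of at most $n$ variables.

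**Test sets.** A *test set* for $I$ is a subset of $\mathrm{sol}(I)$ in which every non-implied constraint is violated by some member. Let $\mathrm{ts}(I)$ be the least size of a test set, and let $\mathrm{TS}_\Gamma(n)$ be the maximum of $\mathrm{ts}(I)$ over instances with at most $n$ variables.

A *membership query* asks whether a complete assignment is a solution of a hidden target instance $I_T$ over $\Gamma$. To *check* a known instance $I$ on the same variables is to decide whether $\mathrm{sol}(I)\subseteq\mathrm{sol}(I_T)$. This amounts to simulating a subset query of Angluin (1988). We count queries and place no bound on running time.

**Observation 1.** *The optimal deterministic algorithm for checking $I$ makes exactly $\mathrm{ts}(I)$ membership queries in the worst case.*

*Proof.* Query a test set. If a member is rejected, the inclusion fails. If all are accepted, every constraint of $I_T$ is implied by $I$.

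Conversely, run any algorithm with $I_T=I$. If the solutions it queries do not form a test set, they all satisfy some non-implied constraint $c$. Adding $c$ to the target changes the correct output but none of the answers. □

**Observation 2** (Helmbold, Sloan, and Warmuth 1990)**.** $\mathrm{TS}_\Gamma(n)\le \mathrm{NRD}_\Gamma(n)$.

*Proof.* Each member of a minimal test set violates a constraint that all other members satisfy. These constraints form a non-redundant instance. □

**Observation 3.** *If a distribution on $\mathrm{sol}(I)$ violates each of $m\geq 1$ constraints with probability at least $\varepsilon$, then some set of at most $\lceil(1+\ln m)/\varepsilon\rceil$ solutions contains a violator of each of them.*

*Proof.* Draw that many solutions independently. The expected number of constraints that are never violated is at most $1/e$. □

**Polymorphisms.** Operations on $D$ act on tuples coordinatewise. A *polymorphism* of $\Gamma$ is an operation under which every relation of $\Gamma$ is closed. Applied to solutions of an instance, it returns a solution. The polymorphisms form a *clone*: they include the projections and are closed under composition. A language is *Mal'tsev* if it has a polymorphism $m$ with $m(x,y,y)=m(y,y,x)=x$ for all $x,y$.

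Let $\mathcal C$ be a clone on a finite set $A$. A set $E\subseteq A$ *slides* under $\mathcal C$ if for all $t\in E$ and $u,v\in A\setminus E$ there is a 5-ary $q\in\mathcal C$ with
$$q(u,t,v,v,v)=q(u,u,u,t,v)\in E. \tag{1}$$
Thus $\Gamma$ is sliding when, for each $R\in\Gamma$ of arity $r$, the set $D^r\setminus R$ slides under the polymorphisms of $\Gamma$ acting on $D^r$. This can be decided by listing the 5-ary operations on $D$.

**Example 1.** A Mal'tsev language is sliding, with $q(x_1,\dots,x_5)=m(x_2,x_3,x_4)$. The Boolean language $\{\le\}$ is not. For $t=(1,0)$ and $u=v=(0,1)$, equation (1) requires $q(0,1,0,0,0)=1$ and $q(1,1,1,0,1)=0$, which no monotone operation satisfies.

## 3 Languages that need many solutions

In this section we turn a failure of (1) into many constraints, few of which can be violated together. The construction joins each pair of these constraints by an instance whose solutions are the 5-ary polymorphisms, known as an indicator problem (Jeavons, Cohen, and Gyssens 1997).

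**Proposition 4.** *If $\Gamma$ is not sliding, then $\mathrm{TS}_\Gamma(n)=\Omega(\sqrt n)$. Moreover, some instances with at most $n$ variables require $\Omega(\sqrt n)$ membership queries to be checked with error probability at most $1/3$.*

*Proof.* Let $R\in\Gamma$ have arity $r$, and let $t\notin R$ and $u,v\in R$ be such that no polymorphism satisfies (1) with $E=D^r\setminus R$. Fix $m\ge2$. For $1\le i<j\le m$ and $d\in D^5$, define the vector
$$z_{ij}(d)=(d_1,\dots,d_1,\ d_2,\ d_3,\dots,d_3,\ d_4,\ d_5,\dots,d_5)\in D^{2m+1},$$
with $d_2$ in position $2i$ and $d_4$ in position $2j$. These vectors are the variables of an instance $I$, so there are at most $|D|^5m^2$ variables. Let $\pi_p$ be the assignment that maps each vector to its $p$-th entry. The constraints of $I$ are all those satisfied by each of $\pi_1,\dots,\pi_{2m+1}$.

For every solution $\phi$ and all $i<j$, the operation $q_{ij}(d)=\phi(z_{ij}(d))$ is a polymorphism. Indeed, take five tuples of an $s$-ary relation $R'\in\Gamma$, and let $d^\ell\in D^5$ list their $\ell$-th entries. Each $\pi_p$ maps $(z_{ij}(d^1),\dots,z_{ij}(d^s))$ to one of the five tuples. Hence $I$ imposes $R'$ on this scope, and $\phi$ satisfies that constraint.

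Let $y_{i\ell}$ be the vector with entry $t_\ell$ in position $2i$, entry $u_\ell$ before it, and entry $v_\ell$ after it. Put $S_i=(y_{i1},\dots,y_{ir})$ and $c_i=(R,S_i)$. Since $\pi_{2i}(S_i)=t$, the constraint $c_i$ is not implied. For every solution $\phi$ and $i<j$ we have
$$\phi(S_i)=q_{ij}(u,t,v,v,v),\qquad \phi(S_j)=q_{ij}(u,u,u,t,v).$$
If $\phi$ violates both $c_i$ and $c_j$, these two tuples differ, by the choice of $t,u,v$. So a solution violates at most $|D|^r$ of the constraints $c_1,\dots,c_m$, and $\mathrm{ts}(I)\ge m/|D|^r$.

Now run a randomised algorithm that makes at most $k$ queries, with target $I$. For some $i$, the probability that it queries a solution of $I$ violating $c_i$ is at most $k|D|^r/m$. Unless this happens, its run is unchanged when $c_i$ is added to the target. Since the correct outputs differ, $k|D|^r/m\ge1/3$. □

## 4 Random polymorphisms

This section proves the algebraic statement behind the upper bound.

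**Theorem 5.** *Let $\mathcal C$ be a clone on a set $A$ of size $\alpha$, and let $E\subseteq A$ slide under $\mathcal C$. For every $N$ there is a distribution on the $N$-ary operations $f\in\mathcal C$ such that*
$$\Pr[f(x)\in E]\ \ge\ (2\alpha)^{-\alpha-1}$$
*for every $x\in A^N$ with at least one entry in $E$.*

A random projection achieves $1/N$. The content of the theorem is that the bound does not depend on $N$.

Let $W\subseteq A$ be non-empty and closed under $\mathcal C$. A *$W$-polynomial* is an operation obtained from a member of $\mathcal C$ by fixing some of its arguments, possibly none, to elements of $W$. The $W$-polynomials form a clone that preserves $W$ and contains the constant operations with values in $W$. One may think of $W$ as the set of values already computed from $x$. The next lemma provides the means to compute a new one.

**Lemma 6.** *Suppose that $W\cap E=\emptyset$, and let $t_0\in E$. There are a set $V'\subseteq A$, a unary $W$-polynomial $g:A\to V'$ and a binary $W$-polynomial $\oplus$ preserving $V'$, such that $g(t_0)\notin W$ and, for every $w\in V'\cap W$, the maps $x\mapsto x\oplus w$ and $x\mapsto w\oplus x$ permute $V'$.*

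We prove Lemma 6 in three steps. Until it is proved, $W$ and $t_0$ are fixed and "polynomial" means $W$-polynomial. We use the fact that every map from a finite set to itself has a power $e$ that is *idempotent*, meaning $e\circ e=e$.

**Lemma 7.** *There are a set $V\subseteq A$, an element $t\in V\cap E$ and a unary polynomial $g_0:A\to V$ with $g_0(t_0)=t$ for which the following holds. Let $B=V\cap W$, and let $\mathcal P$ consist of the restrictions to $V$ of the polynomials that preserve $V$. Then:*

1. *every unary $h\in\mathcal P$ with $h(t)=t$ permutes $V$;*
2. *for all $u,v\in B$, some $p\in\mathcal P$ satisfies $p(t,v,v)=p(u,u,t)=t$;*
3. *for every $u\in B$, some binary operation $*_u\in\mathcal P$ satisfies $x*_uu=u*_ux=x$ for all $x\in V$.*

*Proof.* For $a\in E$, let $O(a)$ be the set of elements of $E$ that are images of $a$ under unary polynomials. Then $a\in O(a)$, and $b\in O(a)$ implies $O(b)\subseteq O(a)$. Choose $t\in O(t_0)$ with $|O(t)|$ minimum. Every $b\in O(t)$ then has $O(b)=O(t)$, so some polynomial maps $b$ back to $t$.

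Among the unary polynomials that fix $t$, choose $e_0$ with the smallest image. Passing to a power, we may assume that $e_0$ is idempotent. Put $V=e_0(A)$. To obtain $g_0$, apply a polynomial that maps $t_0$ to $t$, and then apply $e_0$.

(1) The polynomial $h\circ e_0$ fixes $t$ and has image $h(V)\subseteq V$. By minimality, $h(V)=V$.

(2) Since $u,v\notin E$, there is $q\in\mathcal C$ satisfying equation (1). Let $b$ be the common value. The map $x\mapsto q(u,x,v,v,v)$ is a polynomial, so $b\in O(t)$, and some polynomial $h$ maps $b$ to $t$. Take $p(x,y,z)=e_0(h(q(u,x,y,z,v)))$.

(3) Take $p$ from item 2 with $v=u$. By item 1, the maps $\pi(x)=p(x,u,u)$ and $\sigma(x)=p(u,u,x)$ permute $V$. Their inverses are powers of them, so they belong to $\mathcal P$. Also $\pi(u)=\sigma(u)$. Hence
$$x*_uy=\pi^{-1}\big(p(x,u,\sigma^{-1}(\pi(y)))\big)$$
has neutral element $u$. □

The set $B$ contains $g_0(W)$, so it is non-empty. The clone $\mathcal P$ preserves $B$ and contains the constants from $B$.

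For the next two lemmas, suppose that $|B|\ge2$. Choose $\delta$ maximal among the equivalence relations on $B$ that are preserved by $\mathcal P$ and differ from $B^2$. Put $T=B/\delta$. We write $\bar u$ for the class of $u\in B$, and $\bar h$ for the operation that $h\in\mathcal P$ induces on $T$. We have $|T|\ge2$, and the only equivalence relations on $T$ preserved by all induced operations are equality and $T^2$. If a unary $h\in\mathcal P$ permutes $V$, then it permutes $B$, and $\bar h$ permutes $T$.

**Lemma 8.**

1. *For all $a,b,c,d\in T$ with $a\ne b$, some unary $h\in\mathcal P$ has $\bar h(a)=c$ and $\bar h(b)=d$.*
2. *If $e\in\mathcal P$ is unary and idempotent and $\bar e$ is not constant, then $e(t)\notin B$.*

*Proof.* (1) Let $\rho=\{(\bar h(a),\bar h(b)) : h\in\mathcal P\text{ unary}\}$. This relation is reflexive, contains $(a,b)$, and is preserved by all induced operations. It suffices to show that $\rho$ is transitive and symmetric, since it must then equal $T^2$.

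Suppose that $(\bar x,\bar u)$ and $(\bar u,\bar y)$ belong to $\rho$. Applying $*_u$ to these two pairs gives $(\bar x,\bar y)\in\rho$. So $\rho$ is transitive.

Write $\rho[x]=\{y:(x,y)\in\rho\}$. By transitivity, $(x,y)\in\rho$ implies $\rho[y]\subseteq\rho[x]$. Let $(\bar u,\bar v)\in\rho$, and take $p$ from Lemma 7(2). The maps $\pi(x)=p(x,v,v)$ and $\sigma(x)=p(u,u,x)$ fix $t$, so $\bar\pi$ and $\bar\sigma$ permute $T$. They preserve the finite relation $\rho$ and are therefore automorphisms of it. Applying $x\mapsto p(u,x,v)$ to $(\bar u,\bar v)$ gives $(\bar\sigma(\bar v),\bar\pi(\bar u))\in\rho$. Hence
$$|\rho[\bar u]|=|\rho[\bar\pi(\bar u)]|\le|\rho[\bar\sigma(\bar v)]|=|\rho[\bar v]|.$$
Since $\rho[\bar v]\subseteq\rho[\bar u]$, these two sets are equal. Thus $\bar u\in\rho[\bar v]$, and $\rho$ is symmetric.

(2) Suppose that $e(t)\in B$, and let $a$ be its class. Then $\bar e(a)=a$. Being idempotent and non-constant, $\bar e$ has a second fixed point $b$. By item 1, choose $\gamma\in\mathcal P$ such that $\bar\gamma$ exchanges $a$ and $b$. The element $w=\gamma(e(t))$ lies in $B$ and has class $b$. Define
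$$h(x)=x*_w\gamma(e(x)).$$
Then $h(t)=t*_ww=t$, so $\bar h$ permutes $T$. But $b$ is neutral for the operation induced by $*_w$, which gives $\bar h(a)=a=\bar h(b)$, a contradiction. □

The last step follows Pálfy's analysis of algebras whose unary polynomials are all constants or permutations.

**Lemma 9.** *There are an idempotent unary $e\in\mathcal P$ with $\bar e$ non-constant, and a binary $\oplus\in\mathcal P$ preserving $V'=e(V)$, such that $x\mapsto x\oplus w$ and $x\mapsto w\oplus x$ permute $V'$ for all $w\in V'\cap B$.*

*Proof.* Among the unary $k\in\mathcal P$ with $\bar k$ non-constant, choose one with $|k(V)|$ minimum. Let $\bar k(a)\ne\bar k(b)$. By Lemma 8(1), some $\bar\gamma$ maps these two elements to $a$ and $b$ respectively. Then $\bar k\circ\bar\gamma$ fixes both of them. Let $e$ be an idempotent power of $k\circ\gamma$. The map $\bar e$ is non-constant, so $V'=e(V)$ equals $k(V)$ by minimality.

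Put $M=\bar e(T)$. This is the set of classes that meet $V'\cap B=e(B)$, and $|M|\geq 2$. Let $\mathcal P'$ be the clone of all members of $\mathcal P$ that preserve $V'$. Each of them induces an operation on $M$. We have the following property.

(†) *If a unary $h\in\mathcal P'$ induces a non-constant map on $M$, then $h$ permutes $V'$ and induces a permutation of $M$.*

Indeed, $\bar h\circ\bar e$ is non-constant and $h(e(V))\subseteq V'$, so $h(V')=V'$ by minimality. Then $h$ permutes $V'\cap B$, and the induced map on $M$ is onto.

By (†), it suffices to find $\oplus\in\mathcal P'$ whose induced operation on $M$ has no constant left or right translation. Fix $u\in M$. By Lemma 7(3) and composition with $e$, some member of $\mathcal P'$ induces an operation $x\cdot y$ on $M$ with neutral element $u$. If none of its translations is constant, we are done.

Otherwise, one of the two translations by some $w\in M$ is constant. Evaluating it at $u$ shows that its value is $w$, so $w\cdot w=w$. Also $w\ne u$. The other translation by $w$ takes the value $w$ at both $u$ and $w$, so it is constant too, by (†). For $a\ne w$, the map $y\mapsto a\cdot y$ sends $u$ to $a$ and $w$ to $w$, so it is a permutation. Consequently,
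$$a\cdot b=w\iff a=w\text{ or }b=w .$$

By Lemma 8(1) and composition with $e$, some member of $\mathcal P'$ induces a map $\nu$ on $M$ that exchanges $u$ and $w$. By (†), $\nu$ is a permutation. The map $x\mapsto x\cdot\nu(x)$ therefore takes the value $w$ exactly at $u$ and $w$. It is not injective, so it is constant, and $M=\{u,w\}$.

Read $u$ as true and $w$ as false. Then $\cdot$ is conjunction and $\nu$ is negation. Exclusive or is a composition of these and has no constant translation, so the corresponding member of $\mathcal P'$ serves as $\oplus$. □

*Proof (of Lemma 6).* If $B=\{u\}$, take $V'=V$, $g=g_0$ and $\oplus=*_u$. Here $g(t_0)=t\in E$, so $g(t_0)\notin W$. If $|B|\ge2$, take $V'$ and $\oplus$ from Lemma 9 and put $g=e\circ g_0$. By Lemma 8(2), $g(t_0)=e(t)\in V\setminus B$, so again $g(t_0)\notin W$. In both cases we identify members of $\mathcal P$ with polynomials that extend them. □

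*Proof (of Theorem 5).* We may assume that $E\neq\emptyset$. Fix $t_0\in E$. We show by downward induction on $|W|$ that, for every non-empty closed set $W$, there is a random $N$-ary $W$-polynomial $F_W$ such that
$$\Pr[F_W(x)\in E]\ge(2\alpha)^{|W|-\alpha}\quad\text{for every $x\in A^N$ that has $t_0$ as an entry.} \tag{2}$$
If $W$ meets $E$, a constant polynomial will do. This covers the case $W=A$.

Otherwise, take $V'$, $g$ and $\oplus$ from Lemma 6. A translation by an element of $V'\cap W$ permutes $V'$ and preserves $V'\cap W$, so it also preserves $V'\setminus W$. Fix $z_0\in g(W)\subseteq V'\cap W$. For $j=1,\dots,N$, let an independent fair coin choose between
$$z_j=z_{j-1}\qquad\text{and}\qquad z_j=z_{j-1}\oplus g(x_j).$$
This defines a random $W$-polynomial $G(x)=z_N$.

Suppose that $x$ has $t_0$ as an entry, and let $j$ be the last index with $g(x_j)\notin W$. If $z_{j-1}\notin W$, the first choice gives $z_j\notin W$. If $z_{j-1}\in W$, the second choice does. Every later step leaves the value unchanged or translates it by an element of $V'\cap W$. Hence $\Pr[G(x)\notin W]\ge1/2$.

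Next draw $a\in A\setminus W$ uniformly and independently. Let $W'$ be the closure of $W\cup\{a\}$ under $\mathcal C$, and draw $F_{W'}$ with fresh randomness. Every element of $W'$ has the form $h(a)$ for a unary $W$-polynomial $h$. Obtain $F_W$ from $F_{W'}$ by replacing each constant $h(a)$ with $h(G(x))$. With probability at least $1/(2\alpha)$ we have $G(x)=a$, in which case $F_W(x)=F_{W'}(x)$. Since $|W'|>|W|$, this proves (2).

It remains to remove the constants and the dependence on $t_0$. Draw $t_0\in E$ and $a\in A$ uniformly. Let $W$ be the closure of $\{a\}$, and draw $F_W$. Each of its constants is $h(a)$ for some unary $h\in\mathcal C$, and we replace it with $h(x_1)$. The result $f$ belongs to $\mathcal C$. If $x$ has an entry in $E$, then with probability at least $\alpha^{-2}$ the element $t_0$ occurs in $x$ and $a=x_1$. Therefore
$$\Pr[f(x)\in E]\ge\alpha^{-2}(2\alpha)^{1-\alpha}\ge(2\alpha)^{-\alpha-1}.\qquad\square$$

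For fixed $\mathcal C$ and $E$, the proof samples $f$ as a circuit with $O(N)$ gates, taken from a fixed finite subset of $\mathcal C$.

## 5 A trichotomy for all languages

We can now classify all languages. Call a relation a *box* if it is a Cartesian product of subsets of $D$.

**Theorem 10.** *Let $\Gamma$ be a language.*

1. *If every relation of $\Gamma$ is a box, then $\mathrm{TS}_\Gamma(n)\le|D|$.*
2. *If $\Gamma$ is sliding and some relation of $\Gamma$ is not a box, then $\mathrm{TS}_\Gamma(n)=\Theta(\log n)$.*
3. *If $\Gamma$ is not sliding, then $\mathrm{TS}_\Gamma(n)=\Omega(\sqrt n)$.*

*Furthermore, if $\Gamma$ is sliding, there is $\varepsilon>0$ such that every satisfiable instance has a distribution on its solutions that violates each non-implied constraint with probability at least $\varepsilon$.*

*Proof.* We begin with the last statement. Let $\phi_1,\dots,\phi_N$ be the solutions of $I$. Draw $R\in\Gamma$ uniformly, and let $r$ be its arity. Apply Theorem 5 to the polymorphisms acting on $A=D^r$, with $E=A\setminus R$. This gives a random polymorphism $f$, and $\phi=f(\phi_1,\dots,\phi_N)$ is a solution. If $(R,S)$ is not implied, then some $\phi_j(S)$ lies in $E$. Given that $R$ was drawn, the tuple
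$$\phi(S)=f(\phi_1(S),\dots,\phi_N(S))$$
thus lies in $E$ with probability at least $(2|A|)^{-|A|-1}$. This yields an $\varepsilon$ that depends only on $\Gamma$.

(1) The set $\mathrm{sol}(I)$ is a box. If it is non-empty, choose at most $|D|$ solutions in which every variable takes each of its possible values. A box constraint is violated exactly when some variable takes a value excluded at its position, so these solutions form a test set.

(2) There are polynomially many constraints on $n$ variables, so the upper bound follows from the last statement and Observation 3.

For the lower bound, let $R\in\Gamma$ be an $r$-ary relation that is not a box. There are $a,b\in R$ and an index $\ell$ such that replacing $a_\ell$ with $b_\ell$ takes $a$ out of $R$. Impose $R$ on $m=\lfloor n/r\rfloor$ disjoint scopes of distinct variables, and let $x_i$ be the $\ell$-th variable of scope $i$. For $i\ne j$, replacing $x_i$ with $x_j$ in scope $i$ gives a non-implied constraint. Any solution that violates it assigns different values to $x_i$ and $x_j$. A test set of size $s$ therefore gives distinct vectors in $D^s$ to $x_1,\dots,x_m$, and $|D|^s\ge m$.

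(3) This is Proposition 4. □

**Corollary 11.** *If $\Gamma$ is sliding, every instance can be checked with $O(\log n)$ deterministic membership queries, or with $O(\log(1/\eta))$ randomised queries and one-sided error $\eta\le 1/3$. In both cases the queries are non-adaptive. If $\Gamma$ is not sliding, even adaptive algorithms with two-sided error $1/3$ need $\Omega(\sqrt n)$ queries.*

*Proof.* If $\mathrm{sol}(I)\not\subseteq\mathrm{sol}(I_T)$, then some constraint of $I_T$ is not implied by $I$. Each sample from the distribution of Theorem 10 is then rejected with probability at least $\varepsilon$. The rest follows from Observation 1, Theorem 10 and Proposition 4. □

Neither Proposition 4 nor the upper bound uses the fact that the tested relation $R$ belongs to $\Gamma$. The same gap therefore holds when the missing constraints come from a second finite language $\Delta$ on $D$. The criterion is then that the complement of each relation of $\Delta$ slides under the polymorphisms of $\Gamma$.

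We now return to learning. We use four facts from Bessiere, Carbonnel, and Katsirelos (2020):

- Chain length is subadditive under unions of languages (their Observation 1).
- If every relation of $\Gamma$ is the solution set of an instance over $\Gamma'$, then $\mathrm{CL}_\Gamma\le\mathrm{CL}_{\Gamma'}$ (their Observation 2).
- Mal'tsev languages have chain length $O(n)$ (their Proposition 9).
- Every language is learnable with $O(\mathrm{CL}_\Gamma(n)\log n)$ partial membership queries (their Theorem 7).

**Theorem 12.** *If $\Gamma$ is sliding, then $\mathrm{CL}_\Gamma(n)=O(n)$. Consequently, every language with $\mathrm{TS}_\Gamma(n)=o(\sqrt n)$ is learnable with $O(n\log n)$ partial membership queries.*

*Proof.* Empty and full relations are Mal'tsev. Let $R\in\Gamma$ be any other relation, of arity $r$, and let $t_0\notin R$. Apply Lemma 6 with $A=D^r$, $W=R$ and $E=A\setminus R$. Put $Q=V'\cap R$ and $R_{t_0}=g^{-1}(Q)$. The relation $R_{t_0}$ contains $R$ but not $t_0$. Hence $R$ is the intersection of the relations $R_{t_0}$ over all $t_0\notin R$, and it suffices to show that each of these has linear chain length.

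All translations of $(Q,\oplus)$ are permutations, so it is a finite quasigroup. Its two divisions can be written by iterating translations. Thus
$$m(x,y,z)=(x/(y\backslash y))\oplus(y\backslash z)$$
is a composition of $\oplus$ that satisfies the Mal'tsev identities on $Q$. Every $R$-polynomial acts on each coordinate of $D^r$ separately, so we may write $g=(g_1,\dots,g_r)$ and $m=(m_1,\dots,m_r)$. Each $m_\ell$ is a Mal'tsev operation on the $\ell$-th projection $Q_\ell$ of $Q$.

On the domain $D\times\{1,\dots,r\}$, let
$$\hat Q=\{((b_1,1),\dots,(b_r,r)):b\in Q\}.$$
This relation has a Mal'tsev polymorphism. It acts as $m_\ell$ on triples from $Q_\ell\times\{\ell\}$. On any other triple $(x,y,z)$, it returns $z$ if $x=y$ and $x$ otherwise.

Consider a chain of solution sets over $\{R_{t_0}\}$ on $n$ variables. After adding implied constraints, we may assume that the defining constraint sets are nested. Replace each constraint on $(x_1,\dots,x_r)$ with $\hat Q$ on the new variables $((x_1,1),\dots,(x_r,r))$. An assignment $\phi$ satisfies the old constraint if and only if the assignment $(x,\ell)\mapsto(g_\ell(\phi(x)),\ell)$ satisfies the new one. The new solution sets therefore form a strict chain as well, and $\mathrm{CL}_{\{R_{t_0}\}}(n)\le\mathrm{CL}_{\{\hat Q\}}(rn)=O(n)$. □

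## 6 Beyond Mal'tsev languages

In this section we give one construction with two uses. It produces sliding languages that are not Mal'tsev, and it shows that the bound $\Omega(\sqrt n)$ is optimal. The idea is to attach to each value some spare bits, called *tags*, which make most missing constraints easy to expose.

Let $U$ be a finite set. Let $\theta_1\supseteq\dots\supseteq\theta_k$ be equivalence relations on $U$, where $\theta_k$ is equality, and let $F_1,\dots,F_k$ be non-empty binary relations on $U$. The domain $D$ is the disjoint union of the *sorts*
$$D_0=U\times\{0,1\}^k,\qquad D_i=\{(i,a,b): a,b\in D_0,\ (a_U,b_U)\in F_i\}\quad(1\le i\le k),$$
where $a_U$ is the $U$-component of $a$. For each $1\le i\le k$, the language $\Gamma^\sharp$ contains three relations:
$$\Theta_i=\{(a,b)\in D_0^2:(a_U,b_U)\in\theta_i\text{ and the first $i$ tags of $a$ and $b$ agree}\},$$
$$P_i^1=\{(a,(i,a,b)):(i,a,b)\in D_i\},\qquad P_i^2=\{(b,(i,a,b)):(i,a,b)\in D_i\}.$$
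We also consider a unary relation $Z=Z_0\times\{0,1\}^k$, where $Z_0\subseteq U$.

Each binary relation above is *rectangular*: whenever it contains $(a,b)$, $(a,d)$ and $(c,d)$, it contains $(c,b)$. Rectangular binary languages have linear chain length (Bessiere, Carbonnel, and Katsirelos 2020, Theorem 13). Since unary relations are Mal'tsev, $\Gamma^\sharp\cup\{Z\}$ has linear chain length too.

Let $I$ be a satisfiable instance over $\Gamma^\sharp\cup\{Z\}$. Call a variable *isolated* if it occurs in no constraint. Every other variable has a fixed sort. We give one *slot* to each variable of sort $D_0$, and two slots to each variable of another sort, so that a solution places an element of $D_0$ in every slot. A $P$-constraint says that two slots hold the same element. Let $\Pi_i$ be the finest partition of the slots that keeps together any two slots joined by a $P$-constraint or by a $\Theta_j$-constraint with $j\ge i$. Then $\Pi_{i+1}$ refines $\Pi_i$. In every solution, slots in the same class of $\Pi_i$ hold $\Theta_i$-related elements.

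**Lemma 13.** *Some set of $O(\log n)$ solutions of $I$ contains a violator of every non-implied constraint, except possibly of the constraints $Z(x)$ in which $x$ is a non-isolated variable of sort $D_0$.*

*Proof.* Start from any solution. For each $i$ and each class of $\Pi_i$, draw an independent random bit and use it as the $i$-th tag throughout that class. Give the isolated variables uniformly random values. The result is a solution.

A constraint that involves an isolated variable, or a variable of the wrong sort, is violated with probability at least $1/|D|$. Any other binary constraint requires two slots to be $\Theta_j$-related for some $j$, where $j=k$ for a $P$-constraint. If the slots share a class of $\Pi_j$, the constraint is implied. If not, their $j$-th tags differ with probability $1/2$. Observation 3 completes the proof. □

**Example 2.** By Lemma 13 and Theorem 10, every language $\Gamma^\sharp$ is sliding. Take $k=1$ and $U=\{1,2,3\}$, and let $F_1$ be disequality. With one variable per vertex and one per edge, instances over $\Gamma^\sharp$ express graph 3-colouring, so this language is NP-hard.

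It has no Mal'tsev polymorphism. Any polymorphism preserves $P_1^1$ and $P_1^2$, and hence the relation $a_U\ne b_U$ on $D_0$. With all tags zero, a Mal'tsev operation would map the pairs $(1,2),(3,2),(3,1)$ of this relation to $(1,1)$.

**Theorem 14.** *For every $k\ge1$ there is a language of arity at most two that has linear chain length and satisfies $\mathrm{TS}(n)=\Theta(n^{1-2^{-k}})$. In particular, $\Theta(\sqrt n)$ is attained.*

*Proof.* Let $U=\{0,\dots,k\}$, and call the $U$-component of a value its *level*. We use $\Gamma^\sharp\cup\{Z\}$ with
$$\theta_i=\{(a,b):\min(a,i)=\min(b,i)\},\quad F_i=\{(a,b):\min(a,b)<i\},\quad Z_0=U\setminus\{k\}.$$

*Upper bound.* Let $I$ be satisfiable. Call a class of $\Pi_i$ *active* in a solution if its slots have level at least $i$. This holds for all slots of the class or for none. Call the class *live* if it is active in some solution. For $i\geq 2$, the *parent* of a class of $\Pi_i$ is the class of $\Pi_{i-1}$ that contains it. Parents of live classes are live.

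Each variable of sort $D_i$ defines an edge between the two classes of $\Pi_i$ that contain its slots. The resulting graph $G_i$ has at most $n$ edges. The ends of an edge are never both active, so live classes carry no loops.

We partition the live classes of $\Pi_i$ into $\chi_i$ *groups*. Each group will be independent in $G_i$, and the parents of its members will lie in a single group. Start with $\chi_0=1$, treating all classes of $\Pi_1$ as children of one root. Given the groups for $\Pi_{i-1}$, suppose that the live children of the members of the $c$-th group span $n_c$ edges of $G_i$. These children can be properly coloured with at most $1+\sqrt{2n_c}$ colours, because an optimal colouring has an edge between any two colour classes. Take the colour classes as the new groups. Since $\sum_c n_c\le n$, the Cauchy–Schwarz inequality gives
$$\chi_i\le\chi_{i-1}+\sqrt{2n\chi_{i-1}}.$$
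By induction, $\chi_k=O(n^{1-2^{-k}})$.

For each group of $\Pi_k$, mark its classes and all their ancestors. Give every slot zero tags, and a level equal to the number of marked classes that contain it. A slot then has level at least $i$ exactly when its class in $\Pi_i$ is marked. The marked classes of $\Pi_i$ are independent in $G_i$, so each variable of sort $D_i$ receives a value of that sort. The $\Theta$- and $P$-constraints hold by the definition of the partitions. The $Z$-constraints of $I$ hold because no live class of $\Pi_k$ carries one. We thus obtain a solution, with isolated variables assigned arbitrarily.

If $x$ has sort $D_0$ and $Z(x)$ is not implied, then the class of $x$ in $\Pi_k$ is live, so one of these $\chi_k$ solutions violates $Z(x)$. Lemma 13 handles all other constraints.

*Lower bound.* For an integer $s\ge2$, take a rooted tree of depth $k$ in which each node of depth $i-1$ has $s^{2^{k-i}}$ children. It has $s^{2^k-1}$ leaves, and at most $s^{2^k}$ pairs of siblings at each depth.

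Create a variable for each non-root node. For $i\ge2$, join each node of depth $i$ to its parent by $\Theta_{i-1}$. Join each pair of siblings of depth $i$ to a new variable by $P_i^1$ and $P_i^2$. The instance has $O(s^{2^k})$ variables.

For every leaf $x$, some solution violates $Z(x)$: set all tags to zero, and let the level of each node be the depth of its lowest common ancestor with $x$. On the other hand, if a leaf has level $k$ in a solution, then its ancestor of depth $i$ has level at least $i$, for every $i\geq 1$. The paths to two distinct leaves pass through distinct siblings at some depth $i$, and $F_i$ forbids both siblings to have level at least $i$. So each solution violates $Z(x)$ for at most one leaf $x$, and every test set has at least $s^{2^k-1}$ members. Taking $s=\Theta(n^{2^{-k}})$ gives the bound. □

## 7 Conclusion

For every finite language, either $O(\log n)$ solutions certify that no constraint is missing, or $\Omega(\sqrt n)$ are needed in the worst case. A finite condition on polymorphisms decides which case holds, and both bounds are attained. The first case implies linear chain length, whereas linear chain length is compatible with infinitely many growth rates in the second.

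Three questions remain open. Which exponents occur above $1/2$, and is there a second gap between $1/2$ and $3/4$? How large can the constant in Theorem 5 be made as a function of $\alpha$? Does a similar classification hold when test sets may contain partial assignments?
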